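# Fragility of Superposition: How Often a Chain of Continuous Thought Must Be Filtered

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of continuous thought can solve directed graph reachability by holding a superposition of all vertices found so far. The original construction passes this superposition through a nonlinear filter after every hop, whereas the model later shown to learn superposition uses only linear attention. We determine how many filters are needed. Consider a transformer with permutation-symmetric weights that reads fixed edge states of accuracy $\varepsilon$, on graphs of in-degree at most $\Delta$ with a target within $C$ hops. We allow unlimited width, unlimited linear-attention steps, and $R$ applications of an MLP or of nonlinear attention to the edges. Up to factors polynomial in the number of vertices, the largest tolerable error is
$$\varepsilon=\big(\Theta(1/\Delta)\big)^{C/(2R+1)}.$$
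At inverse-polynomial accuracy, some bounded-degree graphs on $n$ vertices therefore need $\Theta(n/\log n)$ filters, while undirected graphs need none. Even with exact edge states, no linear thought generator guarantees the reachable candidate a margin above $(O(1/\Delta))^{C-1}$, which a single index-matching logit already nearly attains. The proofs construct graphs with a hidden orthogonal symmetry that almost exchanges a reachable vertex with an unreachable one.

## 1 Introduction

A chain of continuous thought (continuous CoT) feeds the hidden state of a transformer back as its next input (Hao et al., 2024). Zhu et al. (2025) showed how this enables parallel search in a directed graph: thought number $c$ is the uniform superposition of all vertices within $c$ hops of the root. In their construction, attention expands the superposition by one hop. An MLP then acts as a *filter*, deleting small coefficients and equalizing the others.

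Zhu et al. (2026) studied how this mechanism is learned. Their second layer uses linear attention and has no MLP. It maps a thought $x$ to $(I+\mu A)x$, where $A$ is the adjacency matrix and $\mu$ is the index-matching logit. Their training analysis starts each stage from a uniform superposition. The update does not preserve uniformity, however, because its coefficients count walks.

This might be a defect of the one-parameter model alone. A richer linear model can normalize by degrees, follow edges backwards, cancel large coefficients with negative weights, orthogonalize against earlier thoughts, and run for many more steps. On undirected graphs such repairs succeed (Proposition 2). This leads us to ask:

> *Can linear attention keep a superposition balanced, and if it cannot, how often must the superposition be filtered?*

We answer both parts for permutation-symmetric weights, the class preserved by the training procedure of Zhu et al. (2026).

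For the thought generation stage, we construct one graph on which every linear thought gives almost equal weight to the reachable and unreachable candidates (Theorem 1). The gap is exponentially small, and in the worst case additional heads, layers and steps improve only the constant in its base.

For the prediction stage, we let the model use the candidates, apply $R$ filters, and decide by an arbitrary rule. We find the accuracy it needs, including the exact exponent $C/(2R+1)$ (Theorem 2). Bidirectional search with evenly spaced filters attains this exponent.

### 1.1 Related works

**Superposition in continuous CoT.** The two papers above are closest to ours. Gozeten et al. (2025) study parallel exploration with continuous tokens. Gu and Fu (2026) analyze training on locally tree-like random graphs with an MLP in every layer, and note that their architecture relies on it. Rizvi-Martel et al. (2026) and Backour (2026) examine the collapse of mixtures in pretrained models. Dinh and Pham (2026) derive limits from interference when the vocabulary exceeds the head dimension. Our obstruction holds with orthonormal vertex embeddings and unlimited dimension.

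**Linear attention, precision and depth.** Ye et al. (2026) prove that many linear-attention layers cannot replace a few full-attention layers for function composition. Their communication argument allows arbitrary weights, but requires a narrow model and bounds the number of linear layers. Ours requires symmetric weights and fixed edge states, bounds neither width nor the number of linear steps, and is matched by an algorithm. Chakrabarti et al. (2026) study trade-offs between precision and expressivity in transformers. Depth bounds for graph networks (Loukas, 2019; Di Giovanni et al., 2023) count every propagation layer, whereas linear propagation is free here.

**Hidden symmetries and localization.** We combine several classical ideas. Indistinguishability through graph covers goes back to Angluin (1980), and the splitting of a two-fold lift into even and odd functions appears in Bilu and Linial (2006). Orthogonal symmetries that exchange vertices underlie the theory of cospectral vertices (Godsil and Smith, 2017). Quantum walks can be obstructed by invariant subspaces (Krovi and Brun, 2006) and by localization (Keating et al., 2007). Our eigenvector estimate is a discrete form of localization in a tilted potential (Wannier, 1960). To our knowledge, the graph construction and the resulting trade-off are new.

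## 2 Problem Formulation

**Basic notations.** Write $[N]=\{1,\dots,N\}$. Vertex $v$ is embedded as the basis vector $e_v\in\mathbb R^n$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|M\|_\infty$ is the largest absolute row sum of $M$. The orthogonal projection onto a subspace $K$ is $\Pi_K$.

**Graph reachability.** An instance is a directed graph with edges $u_i\to v_i$ for $i\in[m]$, a root $r$, and candidates $c_1,c_2$. One candidate, $c_\star$, is reachable from $r$, and the other, $c_\perp$, is not. For $C\le n$, let $\mathcal I(n,\Delta,C)$ be the set of instances with $n$ vertices, in-degrees at most $\Delta$, and $c_\star$ within $C$ hops of $r$.

**Edge states.** As in Zhu et al. (2026), we start after the first layer has copied the endpoints of each edge into one position. That position holds a pair $(s_i,t_i)\in\mathbb R^n\times\mathbb R^n$, which stays fixed during reasoning. The states are *$\varepsilon$-accurate* if
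$$\|s_i-e_{u_i}\|\le\varepsilon\quad\text{and}\quad\|t_i-e_{v_i}\|\le\varepsilon\qquad\text{for all }i.$$
Thus $\varepsilon$ is the error left in the cached states after any clean-up in the first layer. Linear attention reads these states through the four *edge matrices*
$$A=\sum_i t_is_i^\top,\qquad A^\top,\qquad D_s=\sum_i s_is_i^\top,\qquad D_t=\sum_i t_it_i^\top.$$
For exact states, these are the adjacency matrix, its transpose and the two degree matrices.

**Linear steps and filters.** A *model* stores vectors in $\mathbb R^n$ and scalars. It starts with the vectors $e_r,e_{c_1},e_{c_2},\mathbf 1,\sum_i s_i,\sum_i t_i$ and the scalars $n,m$. A *linear step* stores one of the following:

1. the product of an edge matrix and a stored vector;
2. a linear combination of stored vectors, with stored scalars as coefficients;
3. the inner product of two stored vectors, or any measurable function of the stored scalars.

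Let $X$ be the matrix whose columns are the stored vectors. The *reading* of vertex $v$ is $X^\top e_v$, and the reading of edge $i$ is $\omega_i=(X^\top s_i,X^\top t_i)$. A *filter* adds the multiset of vertex readings and the multiset of edge readings to the scalars, as sorted lists. It then stores finitely many vectors of the form
$$y=\sum_v g(X^\top e_v)\,e_v+\sum_i\big(g_s(\omega_i)\,s_i+g_t(\omega_i)\,t_i\big),\tag{1}$$
where $g,g_s,g_t$ are arbitrary functions that may depend on the scalars.

The model is deterministic and computes exactly. It chooses each step, and finally an answer in $\{1,2\}$, as a function of its scalars. It *tolerates* $\varepsilon$ on a class of instances if it returns the index of $c_\star$ for every instance and all $\varepsilon$-accurate states. We count only filters.

**Symmetric transformers.** Suppose hidden states consist of any number of buffers in $\mathbb R^n$, together with coordinates unaffected by relabeling the vertices. Each edge position holds $(s_i,t_i)$ and a common constant. The other positions hold the root, the candidates, special tokens and thoughts. Call the transformer *symmetric* if its attention matrices, normalizations and MLPs commute with relabeling.

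The gradient of a permutation-averaged loss at a symmetric point is symmetric. Gradient flow from a symmetric initialization therefore stays in this class, as in Remark 1 of Zhu et al. (2026).

**Lemma 1 (Transformers are models).** *A model can simulate a symmetric transformer using one filter for each application of an MLP or of nonlinear attention to the edge positions. Linear attention, residual connections, normalization, and arbitrary attention among the other positions need no filters.*

The proof is in Appendix C. Symmetry is essential here, since a model given every $e_v$ could read $A$ entry by entry.

### 2.1 Dark directions

We first describe the obstruction informally. Take two copies of a graph, with the root in one copy and a candidate in each. Only the difference between the copies helps to choose a candidate.

Each copy contains a chain whose local degree increases along its length. Every eigenvector of such a chain is concentrated in one part of it, so none is large at both ends. We also connect the root to decoy chains, which have the same spectrum but are entered at other positions. Linear attention cannot amplify an eigenvector on the true chain without also amplifying it on the decoys. As a result, the far end of the true chain is almost orthogonal to every difference vector that the model can produce.

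A filter can separate the true chain from its decoys, so we place several of these gadgets in series. Each filter then advances the search by at most one gadget from the root and one from the candidates. Hence $2R+1$ gadgets defeat $R$ filters.

## 3 Analysis of the Thought Generation Stage

In this section the edge states are exact. A *linear thought* is any vector obtained by linear steps without using $e_{c_1}$ or $e_{c_2}$. This includes the thoughts $(I+\mu A)^ce_r$ of Zhu et al. (2026), where the candidates enter only at prediction.

The uniform superposition of the vertices within $C$ hops, normalized to unit length, separates the candidates by at least $n^{-1/2}$. Linear thoughts can fall exponentially short of this.

**Theorem 1 (Margin of linear thoughts).**

(i) *Let $\Delta\ge200$ and $n\ge\Delta^2C$. There is an instance in $\mathcal I(n,\Delta,C)$ on which every linear thought $x$ satisfies*
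$$|x(c_\star)-x(c_\perp)|\le(100/\Delta)^{C-1}\,\|x\|.$$

(ii) *On every instance in $\mathcal I(n,\Delta,C)$, the thought $x=(I+A)^Ce_r$ satisfies*
$$x(c_\star)-x(c_\perp)\ge n^{-1/2}(\Delta+1)^{-C}\,\|x\|.$$

The proof is in Appendix A. The instance in (i) does not depend on the model, so no choice of loss, curriculum or number of steps avoids it.

**Consequence for training.** The prediction head of Zhu et al. (2026) converts a thought $\lambda$ into the logits
$$\xi_v=\mu_A\lambda_v+\mu_R\,\mathbb 1\{v\in\{c_1,c_2\}\}.$$
Under their hypotheses, the probability of $c_\star$ tends to one during training. Theorem 1 shows that this can take exponential time for every linear thought generator.

**Corollary 1 (Slow prediction).** *Train $(\mu_A,\mu_R)$ from zero by gradient flow with rate $\alpha$ on the average cross-entropy over any finite training set. On the instance of Theorem 1(i), with any linear thought of norm at most one, the predicted probability at time $t$ satisfies*
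$$p_{c_\star}(t)\le\tfrac12+\tfrac14(100/\Delta)^{C-1}\sqrt{\alpha t\log n}.$$

## 4 Analysis of the Prediction Stage

A small margin need not defeat a more elaborate predictor, which might rescale the candidates' coefficients or search backwards from them. We now allow every model of Section 2. Let $\varepsilon_R$ be the supremum of the errors tolerated on $\mathcal I(n,\Delta,C)$ by models with at most $R$ filters.

**Theorem 2 (Filters versus accuracy).** *Let $R\ge0$, $\Delta\ge200$, $C\ge2(2R+1)$ and $n\ge\Delta^2C$. Then*
$$\frac1{12n^4}\Big(\frac1{\Delta+2}\Big)^{\lceil C/(2R+1)\rceil}\ \le\ \varepsilon_R\ \le\ \Big(\frac{100}{\Delta}\Big)^{\lfloor C/(2R+1)\rfloor-2}.$$
*In particular, with absolute implied constants,*
$$\log\frac1{\varepsilon_R}=\frac{C}{2R+1}\big(\log\Delta+O(1)\big)+O(\log n).$$
*The error on the left is tolerated for all $R\ge0$, $\Delta\ge1$ and $1\le C\le n$.*

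The proofs for this section are in Appendix B. The impossibility result uses one graph and one fixed perturbation of $4R+2$ edge states, for all models. The matching algorithm uses only coordinatewise thresholds as filters.

**Corollary 2 (Number of filters).** *Let $\Delta\ge200$, $n\ge\Delta^2C$ and $0<\varepsilon\le n^{-6}$. The least number $R$ of filters needed to tolerate $\varepsilon$ on $\mathcal I(n,\Delta,C)$ satisfies*
$$R+1=\Theta\Big(1+\frac{C\log\Delta}{\log(1/\varepsilon)}\Big).$$

For example, fix $a\ge6$ and let $\varepsilon=n^{-a}$. With $\Delta=200$ and $C=\lfloor n/\Delta^2\rfloor$, the number of filters is $\Theta(n/\log n)$. With $\Delta=\lfloor n^{1/3}\rfloor$ and $C\le\Delta$, we get $R+1=\Theta(C)$. In the second regime, filtering after every hop, as Zhu et al. (2025) do, is optimal up to a constant factor.

**Random errors.** Without filters, the errors need not be adversarial.

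**Proposition 1 (Gaussian noise).** *Let $\Delta\ge200$, $C\ge2$ and $n\ge\Delta^2C$. There is an instance in $\mathcal I(n,\Delta,C)$ with the following property. If independent $\mathcal N(0,\tau^2)$ noise is added to every coordinate of the exact edge states, and the candidates are listed in random order, then every model without filters succeeds with probability at most $\frac12+\tau^{-1}(100/\Delta)^{C-2}$.*

**The role of direction.** Unequal walk counts alone do not explain these bounds, because they also occur in undirected graphs.

**Proposition 2 (Undirected graphs need no filter).** *Let $T=\lceil n^3\log(8n)\rceil$. On graphs that contain the reverse of every edge, a model with $O(T)$ linear steps and no filters tolerates $\varepsilon=1/(96n^2T)$.*

**Remark 1.** The impossibility results also hold on acyclic graphs if $n\ge\Delta^2C^2$. Theorem 2 also holds if the edge states are exact and, instead, each product of an edge matrix with a vector $x$ has error at most $\varepsilon\|x\|$. Both variants are proved in Appendix B.5.

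## 5 Conclusions

On worst-case directed graphs, linear attention can carry a superposition for about $\log(1/\varepsilon)/\log\Delta$ hops. It must then be filtered, regardless of width and of the number of linear steps. The uniform superposition assumed in the linear training analysis therefore cannot in general be produced within that model.

Our bounds concern worst-case graphs, symmetric weights, fixed edge states and additive errors. They are uninformative for the small, shallow graphs in the experiments of Zhu et al. (2026), and we report no experiments. We leave open the trade-off under random errors when $R\ge1$, and whether training finds the optimal spacing of filters.

## A Missing Proofs for Section 3

Throughout, $k=\lfloor\Delta/8\rfloor$, $N\ge1$ is an integer, and $\delta=(4e/k)^{N-1}$. For $\Delta\ge200$ we have $k\ge\Delta/9$. Since $36e<100$,
$$\delta\le(100/\Delta)^{N-1}.\tag{2}$$

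### A.1 A chain with localized eigenvectors

For $i\in[N]$, let $q(i)=\lfloor k(i-1)/N\rfloor$. The level sets of $q$ divide $[N]$ into at most $k$ intervals, which we call *levels*. Let $J$ be the symmetric tridiagonal $N\times N$ matrix with $J_{ii}=4q(i)$ and $J_{i,i+1}=1$.

**Lemma 2 (Localization).** *For each eigenvector $\psi$ of $J$, there is a level $[a,a']$ such that*
$$|\psi(1)\psi(N)|\le\delta\,|\psi(a)\psi(a')|.$$

*Proof.* Let $\theta$ be the eigenvalue. Choose $i_0$ minimizing $|\theta-4q(i_0)|$, and let $[a,a']$ be its level. Put $w_i=\max\{1,|q(i)-q(i_0)|\}$. For $i\notin[a,a']$, the choice of $i_0$ gives
$$|\theta-4q(i)|\ge2|q(i)-q(i_0)|\ge w_i+1.$$

With $\psi(0)=\psi(N+1)=0$, the eigenvalue equation is
$$\psi(i+1)=(\theta-4q(i))\psi(i)-\psi(i-1).$$
If $i<a$ and $|\psi(i-1)|\le|\psi(i)|$, it gives $|\psi(i+1)|\ge w_i|\psi(i)|\ge|\psi(i)|$. By induction, $|\psi(a)|\ge|\psi(1)|\prod_{i<a}w_i$. The same argument from the other end gives $|\psi(a')|\ge|\psi(N)|\prod_{i>a'}w_i$.

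It remains to bound the product of these factors. We have $w_i=1$ on $[a,a']$, and for every $i$,
$$2w_i\ge|q(i)-q(i_0)|+1\ge k|i-i_0|/N.$$
Therefore
$$\prod_{i\notin[a,a']}w_i=\prod_{i\ne i_0}w_i\ge\Big(\frac k{2N}\Big)^{N-1}(i_0-1)!\,(N-i_0)!\ge\Big(\frac k{4N}\Big)^{N-1}(N-1)!\ge\frac1\delta.$$
The last two steps use $\binom{N-1}{i_0-1}\le2^{N-1}$ and $N^{N-1}/(N-1)!=\prod_{j<N}(1+1/j)^j\le e^{N-1}$. ∎

### A.2 The gadget

Let $S$ be the set of left endpoints of the levels, so $1\in S$ and $|S|\le k$. For each $(a,i)\in S\times[N]$, create a *site* of $4k$ vertices $(a,i,h)$ with $h\in\mathbb Z_{4k}$. These vertices form the *body*. Add an *entry* vertex $\rho$ and the following edges:

- $(a,i,h)\to(a,i,h\pm j)$ for $1\le j\le2q(i)$;
- $(a,i,h)\to(a,i\pm1,h)$ whenever $i\pm1\in[N]$;
- $\rho\to(a,a,h)$ for all $a\in S$ and all $h$.

The *exit* is $z=(1,N,0)$, at distance $N$ from $\rho$. The chains with $a\ne1$ are the decoys. In-degrees and out-degrees in the body are constant on each site and smaller than $4k$.

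Identify $e_a\otimes e_i\in\mathbb R^S\otimes\mathbb R^N$ with the indicator of site $(a,i)$ divided by $\sqrt{4k}$. The adjacency matrix of the body is symmetric and acts on these vectors as $I\otimes J$.

Let $\psi_1,\dots,\psi_N$ be an orthonormal eigenbasis of $J$, and let $\phi_j\in\mathbb R^S$ be the restriction of $\psi_j$ to $S$. The eigenvalue recurrence shows that $\psi_j(1)\ne0$, so $\phi_j\ne0$. Define
$$K=\operatorname{span}\{\phi_j\otimes\psi_j:j\in[N]\}.$$

**Lemma 3 (The exit is dark).** *The space $\operatorname{span}(e_\rho)\oplus K$ is invariant under the adjacency matrix of the gadget and its transpose. Moreover, $\|\Pi_Ke_z\|\le\delta/2$.*

*Proof.* The spanning vectors of $K$ are eigenvectors of $I\otimes J$, so the body edges preserve $K$ in both directions. The entry edges map $e_\rho$ to a multiple of
$$\sum_{a\in S}e_a\otimes e_a=\sum_j\phi_j\otimes\psi_j\in K.$$
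In reverse, they map every vector to a multiple of $e_\rho$. This proves invariance.

The projection of $e_z$ onto the site-constant vectors is $(e_1\otimes e_N)/\sqrt{4k}$, and the spanning vectors of $K$ are orthogonal. Let $[a_j,a_j']$ be the level that Lemma 2 assigns to $\psi_j$. Since $\|\phi_j\|\ge|\psi_j(a_j)|$,
$$\|\Pi_Ke_z\|^2=\frac1{4k}\sum_j\frac{\psi_j(1)^2\psi_j(N)^2}{\|\phi_j\|^2}\le\frac{\delta^2}{4k}\sum_j\psi_j(a_j')^2.$$
There are at most $k$ right endpoints $a'$, and $\sum_j\psi_j(a')^2=1$ for each of them. The last sum is therefore at most $k$. ∎

### A.3 Twin blocks

A *block* consists of two copies of the gadget, with vertices $v^+$ and $v^-$, and some *padding* vertices. For each site, add new sources pointing to all $8k$ vertices in its two copies until their in-degree is $4k$. Likewise, add new sinks receiving an edge from all $8k$ vertices until their out-degree is $4k$.

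A block has at most $16k^2N+2$ vertices. Its in-degrees are at most $8k\le\Delta$, and its out-degrees are at most $\Delta^2$. No directed path passes through a padding vertex, so no path joins the two copies.

Let $\mathsf T$ be the permutation matrix that exchanges each $v^+$ with $v^-$ and fixes all other vertices. Call $x$ *even* if $\mathsf Tx=x$ and *odd* if $\mathsf Tx=-x$. For a vector $x$ on the gadget, let $\hat x=(x^+-x^-)/\sqrt2$, where $x^\pm$ are its two copies. This map is an isometry onto the odd vectors of the block. Put
$$M=\operatorname{span}(\hat e_\rho)\oplus\hat K.$$

**Lemma 4 (Invariant subspaces).** *The four edge matrices of a block preserve the even vectors, the odd vectors and $M$.*

*Proof.* The first two claims hold because $\mathsf T$ is an automorphism. An odd vector vanishes on the padding, and its contributions to each padding vertex cancel in pairs. Hence $A$ and $A^\top$ act on odd vectors as they do on the unpadded gadget, and Lemma 3 applies. Each degree matrix multiplies $\hat K$ by $4k$ and has $\hat e_\rho$ as an eigenvector. ∎

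### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For (i), take one block with $N=C$ and add isolated vertices to reach $n$ vertices. Set $r=\rho^+$, $c_\star=z^+$ and $c_\perp=z^-$.

The sum of the even subspace and $M$ contains $e_r$, $\mathbf 1$, $\sum_is_i$ and $\sum_it_i$. By Lemma 4, it contains every linear thought $x$. The projection of $\hat e_z$ onto this sum is $\Pi_{\hat K}\hat e_z$. Lemma 3 gives
$$|x(z^+)-x(z^-)|=\sqrt2\,|\langle x,\hat e_z\rangle|\le\sqrt2\,\|\Pi_Ke_z\|\,\|x\|\le\delta\|x\|,$$
and (2) completes the proof.

For (ii), the entries of $x$ are nonnegative integers, with $x(c_\star)\ge1$ and $x(c_\perp)=0$. Since $\|I+A\|_\infty\le\Delta+1$, we have $\|x\|\le\sqrt n(\Delta+1)^C$. ∎

*Proof of Corollary 1.* Let $w=(\mu_A,\mu_R)$, so $\dot w=-\alpha\nabla\mathcal L(w)$. The loss is nonnegative and starts at $\log n$. Thus $\int_0^t\|\dot w\|^2\le\alpha\log n$, and Cauchy–Schwarz gives $|\mu_A(t)|\le\sqrt{\alpha t\log n}$.

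By Theorem 1(i), the two candidate logits differ by at most $\gamma=|\mu_A(t)|(100/\Delta)^{C-1}$. Hence $p_{c_\star}(t)\le(1+e^{-\gamma})^{-1}\le\frac12+\frac\gamma4$. ∎

## B Missing Proofs for Section 4

### B.1 The hard instance

Let $L=2R+1$ and $N=\lfloor C/L\rfloor-1\ge1$. Take $L$ blocks, and use the subscript $j$ for objects in block $j$. Add two vertices $\rho_{L+1}^\pm$, which we call block $L+1$. Join consecutive blocks by the *links*
$$z_j^+\to\rho_{j+1}^+,\qquad z_j^-\to\rho_{j+1}^-\qquad(j\in[L]).$$
There are at most $L(16k^2N+2)+2\le\Delta^2C$ vertices. Add isolated vertices to reach $n$.

The root is $\rho_1^+$ and the candidates are $\rho_{L+1}^\pm$. The positive candidate is at distance $L(N+1)\le C$, and the negative one is unreachable. So the instance lies in $\mathcal I(n,\Delta,C)$.

All edge states are exact except the source vectors of the links, which we set to
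$$s_j^\pm=e_{z_j^\pm}-\Pi_{\hat K_j}e_{z_j^\pm}.\tag{3}$$
By Lemma 3, these states are $\delta$-accurate. The vector $s_j^\pm$ is supported on the body of block $j$ and is orthogonal to $M_j$.

Since $\mathsf Ts_j^+=s_j^-$, the map $\mathsf T$ permutes the edge states. Consequently, the edge matrices commute with $\mathsf T$, and $\sum_is_i$ and $\sum_it_i$ are even.

For $j\in[L]$, let $F_j$ be the sum of $M_j$ and all odd vectors supported on blocks before $j$. Let $B_j$ be the orthogonal complement of $F_j$ within the odd vectors. The spaces $F_j$ increase with $j$ and the spaces $B_j$ decrease. The definitions give two support properties.

- **(F)** Vectors in $F_j$ vanish on blocks after $j$. Every odd vector supported on the blocks before $j$ and on $\rho_j^\pm$ belongs to $F_j$.
- **(B)** Vectors in $B_j$ vanish on the blocks before $j$ and on $\rho_j^\pm$. Every odd vector supported on blocks after $j$ belongs to $B_j$.

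**Lemma 5 (The perturbation separates the blocks).** *With the states (3), all four edge matrices preserve every $F_j$ and every $B_j$.*

*Proof.* The contributions of edges inside blocks preserve $F_j$ by Lemma 4. The two links leaving block $i$ contribute a matrix $u^+(v^+)^\top+u^-(v^-)^\top$, where each of $u^\pm$ and $v^\pm$ is either $s_i^\pm$ or $e_{\rho_{i+1}^\pm}$. This matrix maps an odd vector $x$ to $\langle v^+,x\rangle(u^+-u^-)$.

If $i<j$, then $u^+-u^-\in F_j$ by (F). If $i\ge j$, then $v^+\perp F_j$, where the case $i=j$ uses (3). So $F_j$ is invariant.

The set of edge matrices is closed under transposition and preserves the odd vectors. Hence $B_j$ is invariant too. ∎

### B.2 Proof of the upper bound on $\varepsilon_R$

Run a model with at most $R$ filters twice on these edge states. In the first run, $(c_1,c_2)=(\rho_{L+1}^+,\rho_{L+1}^-)$. In the second, the order is reversed. We prove the following by induction on the steps.

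> **Invariant.** After $i\le R$ filters, both runs have the same scalars. Corresponding stored vectors have the form
> $$x=x_0+f+b,\qquad x'=x_0+f-b,$$
> where $x_0$ is even, $f\in F_{i+1}$ and $b\in B_{L-i}$.

While the invariant holds, both runs choose the same next step.

**Initialization.** The odd part of $e_r$ lies in $F_1$. The odd parts of the candidate vectors are $\pm\hat e_{\rho_{L+1}}/\sqrt2\in B_L$, and they change sign between the runs. The other initial vectors are even.

**Linear steps.** Products with edge matrices preserve the invariant by Lemma 5, and so do linear combinations. Since $i+1\le L-i$, the even subspace, $F_{i+1}$ and $B_{L-i}$ are mutually orthogonal. Changing the sign of all components in the last space therefore changes no inner product.

**Filters.** Suppose $i<R$. Put $j_0=i+1$ and $j_1=L-i$, so that $j_0<j_1$.

Call the vertices and edges *items*, and assign each link to the block it leaves. The *twin* of an item is its image under $\mathsf T$. The vectors representing an item of block $j$ are supported on that block and on $\rho_{j+1}^\pm$. This has two consequences.

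1. If $j<j_1$, then every $b$ vanishes on this support by (B). The item has the same reading in both runs.
2. If $j>j_0$, then every $f$ vanishes on this support by (F), so $x'=\mathsf Tx$ there. The item's reading in the second run equals its twin's reading in the first.

Both statements also hold for isolated vertices. Every item satisfies at least one of them, and twins belong to the same block. The multisets of readings therefore agree, and both runs use the same functions in (1).

Split an output of (1) as $y=y_{\rm left}+y_{\rm mid}+y_{\rm right}$. The three terms collect the items with $j\le j_0$, with $j_0<j<j_1$, and with $j\ge j_1$. Isolated vertices go in the middle term.

- By statement 1, $y'_{\rm left}=y_{\rm left}$. By (F), its odd part lies in $F_{j_0+1}$.
- By both statements, $y'_{\rm mid}=y_{\rm mid}=\mathsf Ty_{\rm mid}$, so this term is even.
- By statement 2, $y'_{\rm right}=\mathsf Ty_{\rm right}$. By (B), its odd part lies in $B_{j_1-1}$.

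The new vectors thus satisfy the invariant for $i+1$. The old vectors do too, because $F_{j_0}\subseteq F_{j_0+1}$ and $B_{j_1}\subseteq B_{j_1-1}$.

The two runs end with the same scalars and return the same index, so one of them is wrong. Hence no model with at most $R$ filters tolerates $\delta$. By (2), $\delta\le(100/\Delta)^{\lfloor C/L\rfloor-2}$. ∎

### B.3 Proof of the lower bound on $\varepsilon_R$, and of Corollary 2

Let $\ell=\lceil C/(2R+1)\rceil\le n$ and $\varepsilon\le(\Delta+2)^{-\ell}/(12n^4)$. Write $A_0$ for the exact adjacency matrix.

Each edge contributes an error of norm at most $2\varepsilon+\varepsilon^2\le3\varepsilon$ to $A$. Since $m\le n\Delta$,
$$\|A-A_0\|_\infty\le\sqrt n\,\|A-A_0\|\le3n^{3/2}\Delta\varepsilon\le1.$$
Put $P=(I+A)^\ell$ and $P_0=(I+A_0)^\ell$. Telescoping the product gives
$$\sum_{u,v}|(P-P_0)_{uv}|\le n\|P-P_0\|_\infty\le n\ell\cdot3n^{3/2}\Delta\varepsilon\,(\Delta+2)^{\ell-1}\le\tfrac14.\tag{4}$$

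Start with $f=e_r$, $b_1=e_{c_1}$ and $b_2=e_{c_2}$. Repeat the following coordinatewise update $R$ times, using one filter for all three vectors:
$$f\leftarrow\mathbb 1\{Pf\ge\tfrac12\},\qquad b_j\leftarrow\mathbb 1\{P^\top b_j\ge\tfrac12\}.$$
The matrix $P_0$ has nonnegative integer entries, so by (4) each update gives the same result as with $P_0$. At the end, $f$ indicates the vertices within $R\ell$ hops of $r$, and $b_j$ indicates those that reach $c_j$ within $R\ell$ hops.

The integer $b_j^\top P_0f$ is positive exactly when $c_j$ is within $(2R+1)\ell\ge C$ hops of $r$. By (4), $b_j^\top Pf$ is at least $3/4$ for $c_\star$ and at most $1/4$ for $c_\perp$. The model returns the index with the larger value. This completes the proof of Theorem 2. ∎

*Proof of Corollary 2.* Suppose a model with $R$ filters tolerates $\varepsilon$. Either $C<2(2R+1)$ or Theorem 2 applies, and in both cases
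$$\frac C{2R+1}\le3+\frac{\log(1/\varepsilon)}{\log(\Delta/100)}=O\Big(\frac{\log(1/\varepsilon)}{\log\Delta}\Big).$$

Conversely, let $\ell=\lfloor\log(1/\varepsilon)/(6\log(\Delta+2))\rfloor$, which is at least one. Then $(\Delta+2)^\ell\le\varepsilon^{-1/6}$ and $12n^4\le n^5\le\varepsilon^{-5/6}$. The algorithm above therefore tolerates $\varepsilon$ whenever $(2R+1)\ell\ge C$. ∎

### B.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the instance of Appendix B.1 with $R=0$, so $N=C-1$. Collect the edge states as the rows of a matrix $H\in\mathbb R^{m\times2n}$. A model without filters depends on $H$ only through the Gram matrix
$$\Gamma(H)=[H,\mathbf 1]^\top[H,\mathbf 1].$$
Let $H_0$ contain the exact states and $H_1$ the states (3). Let $Z$ be the Gaussian noise matrix.

The reflection $Q=I-2\Pi_{B_1}$ fixes $e_r$ and all even vectors, and it exchanges the two candidates. Put $Q_2=\operatorname{diag}(Q,Q)$. Applying $Q$ to all edge states and initial vectors changes no scalar in a model without filters. So for every $H$, reversing the candidates has the same effect on the answer as replacing $H$ by $HQ_2$.

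By Lemma 5, $Q$ commutes with the edge matrices of $H_1$. It also fixes their sums $\sum_is_i$ and $\sum_it_i$, so $\Gamma(H_1Q_2)=\Gamma(H_1)$. There is therefore an orthogonal $m\times m$ matrix $O$ with $OH_1=H_1Q_2$ and $O\mathbf 1=\mathbf 1$. It follows that
$$\Gamma\big((H_1+Z)Q_2\big)=\Gamma\big(H_1+O^\top ZQ_2\big).$$
The right side has the same distribution as $\Gamma(H_1+Z)$. On input $H_1+Z$, the distribution of the answer thus does not depend on the candidate order, and the success probability is at most $1/2$.

By Pinsker's inequality, the total variation distance between $H_0+Z$ and $H_1+Z$ is at most $\|H_0-H_1\|_F/(2\tau)\le\delta/\tau$. Now apply (2). ∎

*Proof of Proposition 2.* For exact states, $D_s-A$ is the graph Laplacian, whose eigenvalues lie in $[0,n]$.

Its nonzero eigenvalues are at least $n^{-2}$. Indeed, a corresponding unit eigenvector has an entry of size at least $n^{-1/2}$ and an entry of opposite sign in the same component. Cauchy–Schwarz along a path between them bounds the Laplacian quadratic form below by $n^{-2}$.

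Let $P=I-(D_s-A)/n$, and let $P_0$ be its value for exact states. Let $U$ be the component of $r$, with indicator vector $\mathbf 1_U$. Then
$$\big\|P_0^Te_r-\mathbf 1_U/|U|\big\|\le e^{-T/n^3}\le\frac1{8n}.$$
Also $\|P_0\|\le1$ and $\|P-P_0\|\le6m\varepsilon/n\le6n\varepsilon$, so
$$\|P^T-P_0^T\|\le e^{6n\varepsilon T}-1\le12n\varepsilon T=\frac1{8n}.$$
The vector $P^Te_r$ is therefore at least $3/(4n)$ at $c_\star$ and at most $1/(4n)$ at $c_\perp$. ∎

### B.5 Proof of Remark 1

**Acyclic graphs.** Replace the body by $N$ layers, each a copy of its vertex set. Replace each body edge $u\to v$ by an edge from $u$ in layer $h$ to $v$ in layer $h+1$, for every $h<N$. Attach the entry to layer 1 and take the exit in layer $N$. The exit is still at distance $N$ from the entry.

Replace $K$ by the direct sum of its copies in the $N$ layers. The body edges now act as $I\otimes J$ followed by a shift of layers, so Lemma 3 holds with the same projection norm. Pad each site in each layer as before. The graph is acyclic and has at most $N$ times as many vertices. All later arguments are unchanged.

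**Errors in products.** The states (3) leave $D_t$, $\sum_is_i$ and $\sum_it_i$ unchanged. Write $p_j=\Pi_{\hat K_j}\hat e_{z_j}$, so $\|p_j\|\le\delta/2$. They change $A$ and $D_s$ by
$$-\sum_j\hat e_{\rho_{j+1}}p_j^\top\qquad\text{and}\qquad\sum_j\Big[(\hat e_{z_j}-p_j)(\hat e_{z_j}-p_j)^\top-\hat e_{z_j}\hat e_{z_j}^\top\Big],$$
respectively. Different summands occupy disjoint rows and columns, so both changes have norm at most $\delta$. Using the perturbed matrices in linear steps is thus an admissible error. The filter argument in Appendix B.2 uses only supports and twin symmetry, so it also applies when filters read exact states.

In the other direction, each inexact product with $A_0$ or $A_0^\top$ is an exact product with some matrix within $\varepsilon$ of it in operator norm. The telescoping bound (4) also holds when the $\ell$ factors differ, so the algorithm of Appendix B.3 remains correct. ∎

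## C Auxiliary Lemmas

*Proof of Lemma 1.* A matrix that commutes with all permutations has the form $aI+b\mathbf 1\mathbf 1^\top$, and a vector fixed by all permutations is a multiple of $\mathbf 1$. Apply these facts to each block of the attention matrices.

The score of a query against edge $i$ then has the form $x^\top s_i+y^\top t_i+\gamma$, where $x$, $y$ and $\gamma$ are computable by linear steps. Each value buffer has the form
$$a s_i+a't_i+(b\,\mathbf 1^\top s_i+b'\,\mathbf 1^\top t_i+b'')\mathbf 1.$$
Each remaining value coordinate is an affine function of $\mathbf 1^\top s_i$ and $\mathbf 1^\top t_i$. Summing score times value over $i$ uses only the edge matrices, the initial vectors and inner products. So linear attention needs no filter.

Scores between the other positions are functions of stored scalars and inner products, and so are the means and variances used in normalization. These operations, like residual connections, only form linear combinations with scalar coefficients.

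Nonlinear attention gives edge $i$ a weight that depends on its reading and on the scalars. A softmax denominator depends only on the multiset of readings and the scalars. The output is therefore obtained from (1) and linear steps.

An MLP that commutes with relabeling has an output at $v$ determined by row $v$ of its input, the multiset of all rows, and the scalars. This is because two pairs (input, vertex) that agree in these data differ by a relabeling. The MLP is thus a filter with $g_s=g_t=0$.

Finally, the candidates' logits are inner products with $e_{c_1}$ and $e_{c_2}$, so the model can return the index of the larger one. ∎
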